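\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Convergence of the Contour Algorithm\\ with Random Vertex IDs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Contour} algorithm finds connected components by applying a minimum-mapping operator to every edge until the labels stop changing. Its synchronous two-order version coincides with FastSV. We ask how many iterations it needs when the graph is arbitrary but the vertex IDs are a uniformly random permutation, drawn once. For operators of order at least two, we prove that $\mathcal{O}(\log^2 n)$ iterations suffice with high probability on every $n$-vertex graph. The bound holds for asynchronous execution with atomic updates and for synchronous execution without them, provided that the schedule is independent of the IDs. For synchronous atomic execution with bounded degree and bounded order, it improves to $\mathcal{O}(\log n)$, which is tight. We also prove two lower bounds for random IDs. On some trees of diameter $d$, synchronous atomic execution needs more than $d/2$ iterations with probability tending to one, so the published $\mathcal{O}(\log d)$ bound is false. If updates are both asynchronous and non-atomic, a fixed schedule with all edges processed concurrently can force $\Omega(n^{1/3})$ iterations, with probability at least $1/2$, on a graph of diameter four.
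\end{abstract}

\begin{IEEEkeywords}
connected components, parallel algorithm, random permutation, asynchronous execution
\end{IEEEkeywords}

\section{Introduction}
Computing connected components is one of the most common operations on large graphs. Parallel codes usually keep one label per vertex and lower the labels until each component agrees on its smallest vertex ID. Their cost depends mainly on how many times they must scan the edges.

Three families of such methods are in wide use. Label propagation copies labels across edges, and its number of scans is governed by the diameter. Hooking and compressing methods also treat labels as pointers. The original one, by Shiloach and Vishkin \cite{sv}, needs $\mathcal{O}(\log n)$ iterations, but FastSV \cite{fastsv}, the simplification used in LAGraph \cite{lagraph}, drops the steps on which that guarantee rests. Union-find methods \cite{connectit} scan the edges once and pay for it with long pointer chases.

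The \emph{Contour} algorithm of Du, Alvarado Rodriguez, Li, Dindoost and Bader \cite{contour} reduces hooking and compressing to a single operator on an edge. Its authors state that it converges in $\mathcal{O}(\log d_{max})$ iterations, where $d_{max}$ is the largest diameter of a component. They then speed it up by updating labels asynchronously and by removing atomic operations. We will see that the stated bound is incorrect. To our knowledge, this leaves no published bound sublinear in $n$ that holds on all graphs, for either \emph{Contour} or FastSV.

The operator only compares vertex IDs, and a user is free to shuffle them before the run. It is therefore natural to ask whether one shuffle guarantees fast convergence on every graph, and whether such a guarantee survives the two optimizations. The difficulty is that the same random order is reused in every iteration, while the operator keeps breaking trees apart. Our approach is to reveal the IDs from the largest to the smallest, instead of following the execution forward in time.

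The contributions are the following. All concern uniformly random IDs, operators of order at least two, and schedules that are independent of the IDs.
\begin{enumerate}
\item On every graph, \emph{Contour} converges in $\mathcal{O}(\log^2 n)$ iterations with high probability, if its updates are atomic or its execution is synchronous (Theorem~\ref{thm:main}). For FastSV this needs no assumption on the schedule.
\item Synchronous atomic execution of order $h$ on a graph of maximum degree $\Delta$ needs $\mathcal{O}(h^2\Delta^2\log n)$ iterations with high probability. For constant $h$ and $\Delta$ this is tight (Theorem~\ref{thm:degree}).
\item The best bound for synchronous atomic execution in terms of the diameter alone is linear, even on trees (Theorem~\ref{thm:diam}).
\item The first result tolerates either optimization, but not both. With both, and with all edges processed concurrently, some schedule forces $\Omega(n^{1/3})$ iterations with probability at least $1/2$ (Theorem~\ref{thm:racy}).
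\end{enumerate}

\section{Contour Algorithm with Random IDs}
\subsection{Problem Description}
Let $G=\langle V,E\rangle$ be a simple undirected graph with $n\ge2$ vertices. The IDs are a uniformly random bijection from $V$ to $\{1,\dots,n\}$, and $x_j$ is the vertex with ID $j$. In comparisons, a vertex stands for its ID. Each vertex $v$ has a memory cell $L[v]$ holding its label, which is a vertex. Initially $L[v]=v$. A vertex with $L[v]=v$ is a \emph{root}.

We write $L_t$ for the array after $t$ iterations and $L_t^i$ for its $i$-fold composition. The algorithm has \emph{converged} when every label is the smallest vertex of its component. Labels then stay fixed, and one more iteration detects this.

\subsection{Minimum-Mapping Operator and Schedules}
\begin{definition}[Minimum-Mapping Operator \cite{contour}]
The operator $MM^h$ of order $h$ on an edge $\{w,v\}$ sets $w_0=w$ and $v_0=v$, and reads
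\[
w_{i+1}=L[w_i],\qquad v_{i+1}=L[v_i]\qquad(0\le i<h).
\]
It then assigns $z=\min(w_h,v_h)$ conditionally to each of the $2h$ \emph{targets} $w_i,v_i$ with $0\le i<h$. An assignment to a target $y$ consists of a \emph{test} whether $z<L[y]$ and a \emph{store} $L[y]=z$. The store has no effect if the test failed. The $2h$ assignments are concurrent.
\end{definition}

An \emph{iteration} applies one operator to every edge, and it ends before the next one begins. All orders are at least two. Unless stated otherwise, they may vary between edges and between iterations.

\begin{definition}[Schedule]
A schedule specifies the order $h$ of each operator and an interleaving of the reads, tests and stores in each iteration. It refers to the edges of $G$ and is fixed before the IDs are drawn. A schedule is
\begin{itemize}
\item \emph{atomic} if each test is immediately followed by its store;
\item \emph{synchronous atomic} if, in addition, all reads of an iteration precede all its tests;
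\item \emph{synchronous plain} if in each iteration all reads precede all tests, and all tests precede all stores.
\end{itemize}
We call a schedule \emph{safe} if it is atomic or synchronous plain.
\end{definition}

Atomic schedules describe in-place updates made by compare-and-swap loops, with each loop placed at the moment it takes effect. They include sequential execution in any edge order. Synchronous plain schedules describe ordinary concurrent writes, where the last store wins even if its value is not the smallest.

For a given choice of orders, all synchronous atomic schedules produce the same arrays $L_t$. With $h=2$ this is Algorithm~1 of \cite{contour}, and it is also Algorithm~2 (FastSV) of \cite{fastsv}. Indeed, for each ordered edge $(u,v)$, FastSV offers $L^2[v]$ to the targets $u$ and $L[u]$, and it offers $L^2[u]$ to $u$. The only further offer made by $MM^2$ is $L^2[u]$ to the target $L[u]$, whose cell already holds that value.

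Under any schedule, $L[v]\le v$ and $L[v]$ lies in the component of $v$. Under a safe schedule labels never increase, if the stores of a synchronous plain iteration are regarded as one step. Under an atomic schedule, the smallest label of a component crosses at least one more edge in each iteration, so $d_{max}$ iterations always suffice.

\subsection{Revealing the IDs}
Let $\F_k$ denote the list $(x_{k+1},\dots,x_n)$, and let $U_k$ be the set of the other $k$ vertices. Given $\F_k$, the vertex $x_k$ is uniformly distributed in $U_k$. The next lemma shows that the order within $U_k$ has no influence on the labels larger than $k$. It also names in advance, for each label that is at most $k$, a vertex that bounds it.

\begin{lemma}[Witness]\label{lem:witness}
Fix a safe schedule and $1\le k\le n$. For each vertex $v$ and each step, $\F_k$ determines whether $L[v]\le k$. If this ever happens, then $\F_k$ also determines a \emph{witness} $\omega_k(v)\in U_k$ such that $L[v]\le\omega_k(v)$ whenever $L[v]\le k$. For $v\in U_k$ we have $\omega_k(v)=v$.
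\end{lemma}
\begin{proof}
We run the schedule on symbols, using only $\F_k$. The \emph{exact} symbol $[=y]$, for $y\notin U_k$, asserts that a value equals $y$. The \emph{bound} symbol $[\le y]$, for $y\in U_k$, asserts that it is at most $y$. Initially the cell of $v$ holds $[=v]$ or $[\le v]$. Call an address \emph{known} if it is an endpoint of the operator's edge or has an exact symbol. The rules are as follows.
\begin{itemize}
\item A read at a known address copies the symbol of that cell. A read at an address $[\le y]$ returns $[\le y]$, which is valid since $L[a]\le a$ for all $a$.
\item The minimum of two exact symbols is the smaller one. Otherwise it is the first bound symbol among the two.
\item A cell with a bound symbol keeps it forever, which is valid since labels never increase. An assignment to an address that is not known is ignored. Its target lies in $U_k$, so that cell has a bound symbol.
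\item A test against a cell with an exact symbol can always be decided. A bound symbol passes, and an exact symbol is compared directly. Hence we know which store takes effect, and we copy its symbol into the cell. In a synchronous plain iteration this is the last store whose test passed.
\end{itemize}
By induction, all assertions are true for every ordering of $U_k$. Thus $L[v]\le k$ exactly when the cell of $v$ has a bound symbol $[\le y]$, and we set $\omega_k(v)=y$.
\end{proof}

\begin{corollary}[Label Changes]\label{cor:changes}
Under a safe schedule, the expected number of times that a given label changes is at most $\ln n$.
\end{corollary}
\begin{proof}
If $L[v]$ ever equals $x_k$, then $\omega_k(v)=x_k$. This has probability at most $1/k$. Summing over $k$ and subtracting the initial value gives at most $\sum_{k=2}^n 1/k\le\ln n$.
\end{proof}

\subsection{Time Complexity Analysis}
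Corollary~\ref{cor:changes} does not bound the number of iterations, because a vertex may wait a long time between changes. We will show that any vertex can collect the minimum of $s$ random IDs from the current range of labels in $3s$ iterations.

For the next two lemmas, $G$ is connected and the schedule is safe. We fix $k$ and $\tau$ such that
\begin{equation}\label{eq:low}
L_\tau[u]\le k\quad\text{for all }u\in V.
\end{equation}
By Lemma~\ref{lem:witness}, $\F_k$ determines whether \eqref{eq:low} holds. After iteration $\tau$, a vertex outside $U_k$ can be a target only of operators on its own edges. A vertex in $U_k$ may also be lowered by a distant operator before its own edges have read it. The following definition allows one extra iteration for each such vertex.

\begin{definition}[Timed Tree]
A vertex is \emph{exposed} if it lies in $U_k$ and the schedule is atomic. A timed tree is a rooted tree $K\subseteq G$ with integers $t(u)\ge\tau$ such that, for each child $c$ of $u$,
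\[
t(u)=\begin{cases}t(c)+1&\text{if $u$ is exposed,}\\ t(c)&\text{otherwise.}\end{cases}
\]
A \emph{leaf} is a vertex of $K$ without children.
\end{definition}

\begin{lemma}[Label Elimination]\label{lem:elim}
Let $K$ be a timed tree and $j\le k$. Suppose that $L_{t(u)}[u]\le j$ for all $u\in K$, with strict inequality at the leaves. Then $L_{t(u)+2}[u]<j$ for all $u\in K$.
\end{lemma}
\begin{proof}
We first show, by induction from the leaves, that every $u\in K$ satisfies
\begin{equation}\label{eq:alt}
L_{t(u)}[u]<j\quad\text{or}\quad L_{t(u)+1}[x_j]<j.
\end{equation}
Leaves satisfy the first alternative. Let $u$ have a child $c$. If $c$ satisfies the second alternative, so does $u$, because $t(u)\ge t(c)$. So put $t=t(c)$ and assume $L_t[c]<j$. In iteration $t+1$, the operator on $\{u,c\}$ then has $z<j$.

If $u$ is exposed, this value is assigned to $u$ atomically and $t(u)=t+1$, so the first alternative holds. Otherwise $t(u)=t$, and we may assume $L_t[u]=x_j$. We discuss two cases.

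(1) The schedule is synchronous plain. The operator on $\{u,c\}$ reads $L[u]=x_j$, so $x_j$ is one of its targets. Either $L_t[x_j]<j$ already, or the test passes. In the latter case the store that wins has also passed its test, so $L_{t+1}[x_j]<j$.

(2) The schedule is atomic, so $u\notin U_k$. The label of $u$ drops below $j$ during iteration $t+1$. Consider the first assignment that lowers it, and the operator making that assignment. By \eqref{eq:low}, every value this operator reads lies in $U_k$, so $u$ must be an endpoint of its edge. It read $L[u]$ earlier in the same iteration, when that cell still held $x_j$. Hence $x_j$ is also one of its targets, and $L_{t+1}[x_j]<j$.

This proves \eqref{eq:alt}. Now suppose that $L_{t(u)+1}[u]=x_j$. Then the second alternative holds. In iteration $t(u)+2$, an operator on an edge at $u$ either reads $L[u]<j$, or reads $L[u]=x_j$ and then $L[x_j]<j$. It therefore assigns a value below $j$ to $u$, and $L_{t(u)+2}[u]<j$.
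\end{proof}

\begin{lemma}[Sampling]\label{lem:sample}
Condition on a value of $\F_k$ for which \eqref{eq:low} holds. For every vertex $v$ and $1\le s\le k$, the label $L_{\tau+3s}[v]$ is stochastically at most the minimum of a uniformly random $s$-element subset of $\{1,\dots,k\}$.
\end{lemma}
\begin{proof}
Take a fixed spanning tree of $G$ rooted at $v$, and give each vertex $u$ the \emph{mark} $g(u)=\omega_k(u)$. All $k$ vertices of $U_k$ occur as marks. Deleting a leaf lowers the number of distinct marks by at most one, so we can delete leaves until exactly $s$ distinct marks remain. Here and below, deletions follow a fixed rule that does not use the IDs.

The remaining tree has at most $s$ exposed vertices, since each is its own mark. It becomes a timed tree if we put
\[
t_0(u)=\tau+s-\#\{\text{exposed proper ancestors of }u\}.
\]

We now reveal $x_k,x_{k-1},\dots$ in turn. Just before $x_j$ is revealed, we maintain a subtree $K_j$ rooted at $v$ and marks $g:K_j\to U_j$ with exactly $s_j\ge1$ distinct values. These data are determined by $\F_j$ and satisfy
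\begin{equation}\label{eq:inv}
L_{t(u)}[u]\le g(u),\quad\text{where }t(u)=t_0(u)+2(s-s_j).
\end{equation}
The tree above gives this for $j=k$, with $s_k=s$. When $x_j$ is revealed, there are three cases.

(1) If $x_j$ is not a mark, we change nothing.

(2) If $x_j$ is a mark and $s_j\ge2$, we repeatedly delete leaves marked $x_j$. Every vertex with another mark survives, and so does $v$. All remaining leaves have marks in $U_{j-1}$. By \eqref{eq:inv} and Lemma~\ref{lem:elim}, every remaining vertex $u$ has $L_{t(u)+2}[u]\le j-1$. We replace each remaining mark $g(u)=x_j$ by $\omega_{j-1}(u)$, which is determined by $\F_{j-1}$. At least $s_j-1$ distinct marks remain, and we delete leaves until there are exactly $s_{j-1}=s_j-1$. Then \eqref{eq:inv} holds again.

(3) If $x_j$ is a mark and $s_j=1$, we stop and set $J=j$. Since $t(v)=\tau+3s-2$, we get $L_{\tau+3s}[v]\le J$.

Given $\F_j$, the vertex $x_j$ is a mark with probability exactly $s_j/j$. So $s_j$ follows the same Markov chain as the number of elements of a uniformly random $s$-element subset of $\{1,\dots,k\}$ that are at most $j$. Hence $J$ is distributed as the minimum of that subset.
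\end{proof}

\begin{theorem}[Graph Convergence]\label{thm:main}
For every graph $G$, every safe schedule and every $c>0$, the algorithm converges within
\[
3\,\lceil (c+2)\log_2 n\rceil\,\lceil\log_2 n\rceil
\]
iterations with probability at least $1-n^{-c}$.
\end{theorem}
\begin{proof}
Let $S=\lceil(c+2)\log_2n\rceil$. Components do not interact, and only the relative order of the IDs matters. So we may consider one component with $n'\ge2$ vertices and random IDs $1,\dots,n'$.

Put $k_0=n'$ and $k_{i+1}=\lceil k_i/2\rceil$. This sequence reaches $1$ after at most $\lceil\log_2n\rceil$ steps. Let $A_i$ be the event that all labels are at most $k_i$ after $3Si$ iterations. The event $A_0$ always holds, and $A_i$ is determined by $\F_{k_i}$.

Condition on $A_i$, and apply Lemma~\ref{lem:sample} with $k=k_i$ and $s=\min(S,k_i)$. If $s=k_i$, the minimum in that lemma is $1$. Otherwise it exceeds $k_{i+1}$ with probability at most $2^{-S}$. Thus $A_i$ holds and $A_{i+1}$ fails with probability at most $n'2^{-S}$. Summing over all $i$ and all components gives a failure probability of at most $n\lceil\log_2n\rceil2^{-S}\le n^{-c}$.
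\end{proof}

The random IDs cannot be dropped from this theorem. Take a star whose center has ID $n$, and a synchronous plain schedule of order two that performs stores in increasing order of the leaf ID. By induction, the center has label $n-t$ after $t$ iterations, so $n-1$ iterations are needed.

\subsection{Graphs of Bounded Degree}
We now consider synchronous atomic execution in which all operators have the same order $h$. An edge is \emph{split} at time $t$ if its endpoints have different labels in $L_t$. Its \emph{height} is then the larger of the two labels.

\begin{definition}[Trail]
A trail of length $T$ is a sequence of edges $e_0,\dots,e_T$, with $e_t$ split at time $t$ and of height $M_t$, such that the following hold.
\begin{itemize}
\item $M_0\ge M_1\ge\dots\ge M_T$, and no three heights are equal.
\item For each $t<T$, either $e_{t+1}=e_t$, or $e_{t+1}$ is incident to a vertex $a_t=L_t^i[w]$ with $w\in e_t$, $0\le i<h$ and $a_t\ge M_{t+1}$.
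\end{itemize}
\end{definition}

\begin{lemma}[Trail Existence]\label{lem:trail}
If the algorithm has not converged after $T$ iterations, then there is a trail of length $T$.
\end{lemma}
\begin{proof}
Note that if an edge is split at time $t$ with height $M$, then its endpoints and the vertex $M$ all have labels below $M$ at time $t+1$.

Some edge $e_T$ is split at time $T$, and we construct the trail backward. Let $e_{t+1}=\{u,v\}$, with $M=L_{t+1}[u]>L_{t+1}[v]=z$. If this edge is also split at time $t$, put $e_t=e_{t+1}$. Then $M_t>M$.

Otherwise $L_t[u]=L_t[v]$. The operator on $\{u,v\}$ assigns $L_t^h[v]$ to $u$, so $v\ge L_t[v]\ge L_t^h[v]\ge M>z$. Hence, in iteration $t+1$, the operator on some edge $\{w,w'\}$ assigned $z$ to the target $v=L_t^i[w]$, where $0\le i<h$. We have
\[
L_t[w]\ge L_t^h[w]=L_t^{h-i}[v]\ge L_t^h[v]\ge M>z.
\]
Therefore $z=L_t^h[w']\ne L_t^h[w]$, and $\{w,w'\}$ is split at time $t$ with height at least $M$. Put $e_t=\{w,w'\}$ and $a_t=v$.

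If $M_t=M_{t+1}=M$, the displayed inequalities give $L_t[w]=L_t^2[w]=M$, so $M$ is a root at time $t$. If $M_{t-1}=M$, the first observation shows that $M$ is not a root at time $t$. So no three heights are equal.
\end{proof}

\begin{theorem}[Bounded-Degree Convergence]\label{thm:degree}
Let $G$ have maximum degree $\Delta$, let $D=2h\Delta+1$, and let $c>0$. Synchronous atomic execution of order $h$ converges within
\[
T=\lceil(c+2)\log_2n+8D^2\log_2(en)\rceil
\]
iterations with probability at least $1-n^{-c}$. On a path it needs at least $\log_{2h}(n/2)$ iterations, whatever the IDs.
\end{theorem}
\begin{proof}
Order the endpoints of each edge, and the edges at each vertex, independently of the IDs. A trail is then described by a \emph{code}, which consists of $e_0$ and $T$ instructions. An instruction either keeps the edge, or names the endpoint $w$, the exponent $i$ and the position of $e_{t+1}$ among the edges at $a_t$. There are at most $n^2D^T$ codes.

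Fix a code and an ID $k$. Follow the code through the symbolic execution of Lemma~\ref{lem:witness}. For $t=0,1,\dots$, check these two stopping rules in order.

(a) If both endpoints of $e_t$ hold bound symbols, let $C_k$ consist of their witnesses and stop.

(b) If the instruction computes $a_t$ by $i\ge1$ reads and obtains $[\le y]$, let $C_k=\{y\}$ and stop.

If neither rule applies, then $e_{t+1}$ is known and we continue. If the code ends or names a nonexistent edge, let $C_k=\emptyset$. The set $C_k$ is determined by $\F_k$ and has at most two elements.

Suppose that the code describes a trail with $k$ among its heights. Whenever rule (a) fails, $M_t>k$, so one of the rules eventually applies. Under (a), $M_t\le k$, and monotonicity gives $M_t=k$. Some endpoint then has label $k$, so its witness is $x_k$. Under (b), $M_t>k$, so $k\le M_{t+1}\le a_t\le y\le k$. In both cases $x_k\in C_k$.

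Let $I_k$ be the indicator of $x_k\in C_k$. It is determined by $\F_{k-1}$, and $\Pr[I_k=1\mid\F_k]\le2/k$. For $\lambda=4D^2$, successive conditioning gives
\[
\mathbb{E}\,\lambda^{\sum_kI_k}\le\prod_{k=1}^n\Bigl(1+\frac{2\lambda}{k}\Bigr)\le(en)^{2\lambda}.
\]
A trail has at least $T/2$ distinct heights. By Markov's inequality, the code describes a trail with probability at most $(en)^{8D^2}(2D)^{-T}$. The sum over all codes is at most $n^{-c}$, and Lemma~\ref{lem:trail} gives the upper bound.

The lower bound is the usual distance argument (compare \cite[Theorem~1]{lt}). Let $\rho_t$ be the largest distance from a vertex to its label at time $t$. Then $\rho_0=0$ and $\rho_{t+1}\le(2h-1)\rho_t+1$, so $\rho_t\le(2h)^t-1$. On a path, some vertex is at distance at least $(n-1)/2$ from $x_1$.
\end{proof}

\section{Limits of Random IDs}
\subsection{Dependence on the Diameter}
The convergence theorem of \cite{contour} asserts that $\lceil\log_{3/2}d_{max}\rceil+1$ iterations suffice. Its proof applies a lemma about an isolated path to a shortest path inside $G$, whose vertices may take labels off the path. The statement fails even for random IDs.

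Our tree is obtained by iterating the generator construction of Liu and Tarjan \cite[Section~4.1]{lt}. We add pendant leaves so that random IDs reproduce the order that it needs.

\begin{theorem}[Diameter Lower Bound]\label{thm:diam}
For every $T\ge1$ there is a tree with $2^{\mathcal{O}(T^2)}$ vertices and diameter at most $2T+1$ on which, with probability at least $1-2^{-T}$, synchronous atomic execution has not converged after $T$ iterations. This holds for every choice of orders.
\end{theorem}
\begin{proof}
Take core vertices $b_i$ for $0\le i<2^T$. For $i>0$, join $b_i$ to the core vertex whose index is $i$ with its lowest set bit cleared. Let $\gamma(i)$ be the number of trailing ones in the binary expansion of $i$. Attach $R^{\gamma(i)+1}$ leaves to $b_i$, where $R=2^{3T+1}$. Only one core vertex is at distance $T$ from $b_0$, and the others are closer, so the diameter is at most $2T+1$.

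Let $\mu_i$ be the smallest leaf at $b_i$. We require that $\mu_i<b_{i'}$ for all $i,i'$, and that $\mu_i<\mu_{i'}$ whenever $\gamma(i)>\gamma(i')$. These are at most $2\cdot4^T$ conditions, each failing with probability at most $1/R$. So all of them hold with probability at least $1-2^{-T}$, and we assume that they do.

If $2^t$ divides $i$, the \emph{$t$-block} with \emph{head} $b_i$ consists of $b_i,\dots,b_{i+2^t-1}$ and their leaves. An edge between two $t$-blocks joins their heads. The smallest vertex of this block is $\beta_t(i)=\mu_{i+2^t-1}$. Counting trailing ones shows that, for $t<T$ and multiples $i,i'$ of $2^{t+1}$,
\begin{equation}\label{eq:block}
\beta_{t+1}(i)=\beta_t(i+2^t)<\beta_t(i').
\end{equation}

We claim that after iteration $t+1$, for $0\le t<T$, every vertex has its label in its own $t$-block, and each head $b_i$ has label $\beta_t(i)$. This holds for $t=0$, since the first iteration gives each vertex the minimum of itself and its neighbors.

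Assume the claim for $t$, and consider the next iteration. An operator on an edge inside a $(t+1)$-block reads and writes only inside that block. An edge between two such blocks joins heads $b_i$ and $b_{i'}$. Their labels $\beta_t(i)$ and $\beta_t(i')$ are roots. So this operator assigns $\min(\beta_t(i),\beta_t(i'))$, and its only targets in the first block are $b_i$ and $\beta_t(i)$. By \eqref{eq:block}, the operator on $\{b_i,b_{i+2^t}\}$ assigns the smaller value $\beta_{t+1}(i)$ to both of these targets. Thus no value from another block survives, and the claim holds for $t+1$.

After $T$ iterations, the two $(T-1)$-blocks still have disjoint sets of labels.
\end{proof}

\subsection{Asynchronous Updates without Atomic Operations}
The optimized variants in \cite{contour} use in-place updates and plain assignments together, so their schedules need not be safe. This is a real obstacle. A store can now overwrite a value that appeared after its test, and we show that a fixed schedule can use this to select a \emph{large} label.

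\begin{theorem}[Race Lower Bound]\label{thm:racy}
For every $K\ge2$ there are a graph of diameter four with $n\le40K^3$ vertices and a schedule of order-two operators such that, with probability at least $1/2$, the algorithm has not converged after $\lceil K/4\rceil$ iterations. The schedule lets the operators of all edges be in progress at once.
\end{theorem}
\begin{proof}
Take a clique $C$ with $4K^2$ vertices and hubs $y_1,\dots,y_K$, each adjacent to all of $C$. Attach $35K^2$ leaves to each hub. \emph{Branch} $j$ consists of $y_j$ and its leaves, and $\ell_j$ is its smallest leaf. Fix a perfect matching of $C$, and call the operators on its edges \emph{relays}.

Let $J$ be a set of \emph{live} indices, let $W$ be the union of $C$ and the branches that are not live, and let $a=\min W$. The array $L$ is \emph{regular} for $J$ if the following hold.
\begin{itemize}
\item All labels of $W$ lie in $W$, and every vertex of $C$ has label $a$.
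\item For $j\in J$, all labels of branch $j$ lie in that branch, its smallest vertex is $\ell_j$, and $L[y_j]=\ell_j<a$.
\end{itemize}
A regular array with $J\neq\emptyset$ has not converged.

\emph{The first iteration.} We run it as a synchronous atomic iteration. Let $a$ be the smallest vertex among $C$ and the hubs, and let $J=\{j:\ell_j<a\}$. If $a\in C$, then $L_1$ is regular for $J$. We have $\Pr[a\notin C]\le1/8$ and $\Pr[j\notin J]\le1/8$ for each $j$. By Markov's inequality, $|J|<K/2$ has probability at most $1/4$. So with probability at least $5/8$, the array $L_1$ is regular with $|J|\ge K/2$.

\emph{Later iterations.} It suffices to give one interleaving that turns any regular array with $|J|\ge2$ into a regular array with two fewer live indices.

All operators except the relays do their reads first. For $c\in C$, the operator on $\{y_j,c\}$ reads $L[c]=a$. Call its assignment to the target obtained by this read a \emph{$j$-assignment}. There are $4K^2$ of these for each $j$, and the schedule can name them without knowing $a$. If $j$ is live, their value is $\ell_j$. Otherwise their value is $a$, and their tests always fail.

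Some $j$-assignments are reserved as \emph{loads}. Their tests are done at once, while $L[a]=a$. To ``load $j$'' means to perform the store of an unused one. This sets $L[a]=\ell_j$ if $j$ is live, and does nothing otherwise.

For each ordered pair $(i,j)$ of distinct indices, we perform two steps.
\begin{enumerate}
\item For each $k\notin\{i,j\}$, load $j$, load $k$, and then do the test of a new $j$-assignment, called a \emph{veto}. It passes exactly when $j$ and $k$ are live and $\ell_k>\ell_j$.
\item Load $j$, load $i$, and do the stores of these vetoes. Then do the tests of two new $j$-assignments, called the first and second \emph{ballots}.
\end{enumerate}
The ballots pass exactly when $i$ and $j$ are live, $\ell_i>\ell_j$, and no veto passed. This happens for a single pair $(i^*,j^*)$, the indices of the largest and the second largest live $\ell$-values. Put $b=\ell_{j^*}$. Each index uses $(K-1)(3K-2)<4K^2$ of its assignments, so there are enough.

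The iteration ends as follows.
\begin{enumerate}
\setcounter{enumi}{2}
\item Carry out all unused $j$-assignments, for every $j$, and then the stores of all first ballots. Now $L[a]=b$, and no other cell has changed.
\item Let the relays do their reads and tests. Each obtains $z=b$, and its tests pass at its endpoints other than $a$.
\item Carry out all assignments not mentioned so far.
\item Do the stores of the relays and of all second ballots.
\end{enumerate}
After Step 6, every vertex of $C\cup\{a\}$ has label $b$. Every other vertex of $W$ has been offered only values in $W$. A vertex in a branch of $J$ has been offered only values in that branch. The smallest vertex in the union of $W$ with branches $i^*$ and $j^*$ is $b$, and the other live $\ell$-values are below $b$. So the array is regular for $J\setminus\{i^*,j^*\}$.

Starting from $|J|\ge K/2$, a live index remains after $\lceil K/4\rceil-1$ further iterations.
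\end{proof}

On the same graph, every atomic schedule converges within four iterations.

\section{Related Work}
The closest analysis is that of Liu and Tarjan \cite{lt}, who treat synchronous minimum-labeling algorithms with arbitrary IDs. They obtain $\mathcal{O}(\log n)$ bounds for algorithms that never split a tree, and $\mathcal{O}(\log^2n)$ for one that splits trees but rewrites the edges. Their algorithm P, like \emph{Contour}, splits trees and keeps the edges fixed. In each round it offers the smaller label of every edge to the vertex named by the larger label, and then replaces $L$ by $L^2$. They report that they cannot prove even $\mathcal{O}(\log^2n)$ for P. For random IDs, Theorem~\ref{thm:main} extends to it. The symbolic rules of Lemma~\ref{lem:witness} cover both steps. Lemma~\ref{lem:elim} holds with no exposed vertices, because the first step lowers $L[x_j]$ and the second lowers $L[u]$.

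Random vertex orders have been used for connectivity before. The contraction algorithms in \cite{lacki,bogeholz} draw a new order in every phase and finish in $\mathcal{O}(\log n)$ phases. Goel, Khanna, Larkin and Tarjan \cite{gklt} use a single random order for union-find, and Jayanti and Tarjan \cite{jt} extend this to concurrent executions. Our requirement that the schedule be fixed in advance plays the role of their independence assumption. In all of these algorithms, vertices that have been merged stay merged, which is not true of \emph{Contour}.

Revealing a random order from its end is the method of backwards analysis \cite{seidel}. The harmonic bound of Corollary~\ref{cor:changes} is familiar from least-element lists \cite{cohen}. Dividing a random order into logarithmically many ranges of logarithmic depth is also how Blelloch, Fineman and Shun \cite{bfs} analyze the greedy independent set.

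Andoni \emph{et al.} \cite{andoni} refuted a conjectured $\mathcal{O}(\log d)$ bound for the Hash-to-Min algorithm, also under random labels. Specially designed algorithms achieve better bounds than those proved here, both on the PRAM \cite{sv,ltz} and in asynchronous models \cite{cz}. Our results concern the guarantees of \emph{Contour} and FastSV themselves, whose code is left unchanged.

\section{Conclusion}
One random permutation of the vertex IDs makes \emph{Contour}, with operators of order at least two, converge in $\mathcal{O}(\log^2n)$ iterations with high probability on every graph. The guarantee tolerates asynchronous updates or the removal of atomic operations, as long as the schedule is independent of the IDs. It fails when the two are combined, and it cannot be replaced by a bound logarithmic in the diameter.

Two questions remain open. For synchronous atomic execution of constant order, we have determined the worst case over graphs to be $\Theta(\log n)$ only when the degree is bounded. For general graphs it lies between $\Omega(\log n)$ and $\mathcal{O}(\log^2n)$. Also, the schedule in Theorem~\ref{thm:racy} keeps many stores pending, and we do not know the cost of races when the number of threads is small.

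\begin{thebibliography}{99}
\bibitem{sv} Y. Shiloach and U. Vishkin, ``An $O(\log n)$ parallel connectivity algorithm,'' \emph{J. Algorithms}, vol. 3, no. 1, 1982.
\bibitem{fastsv} Y. Zhang, A. Azad, and Z. Hu, ``FastSV: A distributed-memory connected component algorithm with fast convergence,'' in \emph{SIAM PP}, 2020. arXiv:1910.05971.
\bibitem{lagraph} G. Sz\'arnyas \emph{et al.}, ``LAGraph: Linear algebra, network analysis libraries, and the study of graph algorithms,'' arXiv:2104.01661, 2021.
\bibitem{connectit} L. Dhulipala, C. Hong, and J. Shun, ``ConnectIt: A framework for static and incremental parallel graph connectivity algorithms,'' arXiv:2008.03909, 2020.
\bibitem{contour} Z. Du, O. Alvarado Rodriguez, F. Li, M. Dindoost, and D. A. Bader, ``Contour algorithm for connectivity,'' arXiv:2311.02811, 2023.
\bibitem{lt} S. C. Liu and R. E. Tarjan, ``Simple concurrent connected components algorithms,'' \emph{ACM Trans. Parallel Comput.}, vol. 9, no. 2, 2022. Cited from arXiv:1812.06177, version of March 2020.
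\bibitem{lacki} J. {\L}\k{a}cki, V. Mirrokni, and M. W{\l}odarczyk, ``Connected components at scale via local contractions,'' arXiv:1807.10727, 2018.
\bibitem{bogeholz} H. B\"ogeholz, M. Brand, and R.-A. Todor, ``In-database connected component analysis,'' arXiv:1802.09478, 2018.
\bibitem{gklt} A. Goel, S. Khanna, D. H. Larkin, and R. E. Tarjan, ``Disjoint set union with randomized linking,'' in \emph{SODA}, 2014.
\bibitem{jt} S. V. Jayanti and R. E. Tarjan, ``A randomized concurrent algorithm for disjoint set union,'' arXiv:1612.01514, 2016.
\bibitem{seidel} R. Seidel, ``Backwards analysis of randomized geometric algorithms,'' in \emph{New Trends in Discrete and Computational Geometry}. Springer, 1993.
\bibitem{cohen} E. Cohen, ``Size-estimation framework with applications to transitive closure and reachability,'' \emph{J. Comput. Syst. Sci.}, vol. 55, no. 3, 1997.
\bibitem{bfs} G. E. Blelloch, J. T. Fineman, and J. Shun, ``Greedy sequential maximal independent set and matching are parallel on average,'' in \emph{SPAA}, 2012.
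\bibitem{andoni} A. Andoni, C. Stein, Z. Song, Z. Wang, and P. Zhong, ``Parallel graph connectivity in log diameter rounds,'' arXiv:1805.03055, 2018.
\bibitem{ltz} S. C. Liu, R. E. Tarjan, and P. Zhong, ``Connected components on a PRAM in log diameter time,'' arXiv:2003.00614, 2020.
\bibitem{cz} R. Cole and O. Zajicek, ``An asynchronous parallel algorithm for undirected graph connectivity,'' Tech. Rep. 546, New York University, 1991.
\end{thebibliography}

\end{document}
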